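\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SPAN}{\operatorname{Span}}
\newcommand{\Rref}{R_{\mathrm{ref}}}
\newcommand{\Rmin}{R_{\mathrm{min}}}
\newcommand{\Rall}{R_{\mathrm{all}}}

\title{The Worst-Case Number of Output Segments Needed for\\
$K$--$N$ Realization of Piecewise-Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $K$--$N$ realization of a signal with $p$ components is a piecewise-linear
system with free state resets which generates the signal using at most $K$
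modes of order at most $N$. We ask how many exactly known segments of the
signal are needed, in the worst case, to refute such a realization or to
guarantee that every model of these segments realizes the whole signal. For
linear modes, fixed $p\ge2$ and fixed $N$, the answer is
$\Theta(K^{N-\lfloor N/p\rfloor})$ if no realization exists or if $K$ is the
minimal number of modes. If $K$ may exceed the minimal number, the exponent
grows by one precisely when $p$ divides $N$. We also find the exponents for
affine modes with $p\ge2$ and for linear modes with $p=1$.
\end{abstract}

\section{Introduction}

This paper is about the amount of data on which a piecewise-linear
realization with prescribed bounds on its modes has to be based.

\medskip\noindent\textbf{Contribution of the paper}
Westra, Petreczky and Peeters \cite{WPP} study piecewise-linear systems (PWLs)
whose state is reset freely at every switch. An output of such a system is a
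concatenation of \emph{segments}, each generated by one mode. A $K$--$N$ PWL
has at most $K$ modes, each of order at most $N$. We call a set of segments of
a signal \emph{sufficient} if every $K$--$N$ PWL that generates these segments
generates the whole signal.

We determine the worst-case size of a smallest sufficient set, up to factors
that depend only on $N$ and on the number $p$ of outputs. For linear modes and
$p\ge2$ the result is as follows.
\begin{itemize}
\item For signals with no $K$--$N$ realization, and for signals that need
exactly $K$ modes of order at most $N$, the size is
$\Theta(K^{N-\lfloor N/p\rfloor})$.
\item Over all signals that have a $K$--$N$ realization, the order is the same
if $p\nmid N$. It is larger by a factor $K$ if $p\mid N$.
\end{itemize}
For one output and linear modes the size is $\Theta(K)$. So a second output
already raises the exponent from $1$ to about $N/2$, although the model still
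has only $O(K)$ parameters. Theorem~\ref{main} also covers affine modes for
$p\ge2$. All results concern noise-free data.

\medskip\noindent\textbf{Motivation}
It is shown in \cite{WPP} that every PWL can be replaced by one with a single
mode, and $K$--$N$ realizations are introduced there to exclude this collapse.
Algorithm~2 of \cite{WPP} computes a linear $K$--$N$ realization from the
segments with index at most $R$. Its correctness theorem
\cite[Theorem~5]{WPP} assumes finitely many initial states and asserts that
some $R$ works, with no estimate. For $K=1$, a suitable choice of $N$ segments
is always enough, which might suggest a bound of order $KN$ in general.

Our upper bounds show that a bounded selection of segments suffices, with no
finiteness assumption, once all states are admitted as initial states. Our
lower bounds show how far this can be improved. They hold for every selection
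of segments, and hence also for the parameter $R$.

\medskip\noindent\textbf{Related work}
The closest result is due to Dao, Dhar, {\L}aba and Lund
\cite[Theorem~9 and Example~4]{DDLL}. They prove that a finite point set is
covered by $K$ affine flats of dimension $N-1$ if every $\binom{K+N}{N}$ of its
points are, and that this number is sharp. Applied projectively to the spaces
spanned by the derivatives of the segments, this shows that $O(K^N)$ segments
refute a linear $K$--$N$ realization. We know of no better bound in the
literature. The case $p>N$ of our refutation bound is essentially their
theorem, and their example also gives our lower bound for $p=N$. For
$2\le p\le N$ we show that the true exponent is smaller than $N$. The reason is
that modes are differentiation-invariant subspaces in which each eigenvalue has
at most $p$ independent eigenvectors.

Several of our tools are known. Products of linear forms are used in
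\cite{DDLL} and in algebraic identification \cite{VSMS}. The use of a generic
subspace follows Lov\'asz \cite{Lov}. The recursion in \S\ref{sect:exchange}
is a weighted form of the one in \cite[Theorem~18]{DDLL}. Even cycles with two
perfect matchings are a standard device in NP-hardness proofs \cite{GJ}. To our
knowledge, the dependence on $p$, the exchange argument of
\S\ref{sect:exchange} and the construction of \S\ref{sect:hex} are new.

Partial realization with an observed switching signal is treated in \cite{PvS},
and the computational complexity of switching regression in \cite{Lauer}.
Excitation conditions such as those of \cite{Mu} describe favorable data from
which the parameters can be recovered. Here the signal is arbitrary.

\medskip\noindent\textbf{Outline of the paper}
\S\ref{sect:def} defines the problem and \S\ref{sect:main} states the main
result. The upper bounds are proved in \S\ref{sect:upper} and the lower bounds
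in \S\ref{sect:lower}.

\medskip\noindent\textbf{Notation}
We write $[k]=\{1,\ldots,k\}$ and $D=d/dt$. The unit vectors of $\RR^p$ are
$\mathbf e_1,\ldots,\mathbf e_p$. We denote by $E$ the space of functions
$y:\RR\to\RR^p$ such that $m(D)y=0$ for some non-zero real polynomial $m$. A
\emph{prime power} is a positive power of a monic irreducible real polynomial.
Constants in $O$ and $\Theta$ depend only on $p$ and $N$.

\section{Piecewise-linear systems and their segments}
\label{sect:def}

We first recall the system class of \cite{WPP}.

\begin{Definition}[$K$--$N$ PWL]
A $K$--$N$ PWL consists of at most $K$ modes
\[
 \dot x=A_qx+a_q,\qquad y=C_qx+c_q,\qquad
 x\in\RR^{n_q},\quad n_q\le N,\quad y\in\RR^p .
\]
Switching times are arbitrary but do not accumulate. At a switching time the
system restarts in any mode and from any state. The PWL is \emph{linear} if all
$a_q$ and $c_q$ are zero. It \emph{realizes} $f:[0,\infty)\to\RR^p$ if $f$ is
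one of its outputs.
\end{Definition}

In \cite{WPP} each mode also carries a set of admissible initial states. We
take this set to be the whole state space, which does not affect the existence
of a realization.

Let $f$ be piecewise-analytic with points of non-analyticity
$0=t_0<t_1<\cdots$. Its $i$th \emph{segment} is the function
$t\mapsto f(t_i+t)$, $0\le t<t_{i+1}-t_i$. We assume that each segment extends
to an element of $E$, and we identify it with this extension. A segment which
does not extend rules out every realization on its own.

By analyticity, a PWL realizes $f$ if and only if each segment is an output of
one of its modes. Every non-empty finite subset of $E$ is the set of segments
of some $f$. Indeed, we can concatenate its elements, holding all but the last
for a time so short that no element continues the preceding one analytically.
We may therefore work with sets of segments.

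In order to treat both kinds of modes together, we put
\[
 \epsilon=0\ \text{ for linear modes},\qquad
 \epsilon=1\ \text{ for affine modes},\qquad n=N+\epsilon .
\]
The reader may take $\epsilon=0$ on a first reading. If $\epsilon=0$, let
$\EE=E$. If $\epsilon=1$, let $\EE=E\oplus\RR$ with $D(y,\xi)=(Dy,0)$, and
identify the segment $g$ with $(g,1)$. Only membership of segments in subspaces
will matter. So for $\epsilon=1$ any vector with $\xi\ne0$ specifies a segment.

\begin{Definition}[Behavior]
A \emph{behavior} is a finite-dimensional $D$-invariant subspace of $\EE$. For
$S\subseteq\EE$, let $\langle S\rangle=\SPAN\{D^jg\mid g\in S,\ j\ge0\}$. The
\emph{order} of $g\in\EE$ is $\dim\langle g\rangle$. It equals the degree of
the \emph{minimal polynomial} of $g$, the monic polynomial $m$ of least degree
with $m(D)g=0$.
\end{Definition}

For $\epsilon=0$, the space $\langle S\rangle$ is the most powerful unfalsified
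model of Willems \cite{Wil}. Passing to derivatives at $0$ shows that its
dimension is the rank of the Hankel submatrix which \cite{WPP} associates with
the cluster $S$.

\begin{Proposition}
The output sets of modes of order at most $N$ are exactly the non-empty sets of
the form $\{\text{segments in }V\}$, where $V$ is a behavior with
$\dim V\le n$.
\end{Proposition}

\begin{proof}
The outputs of a linear mode form a behavior of dimension at most $N$. For an
affine mode, consider the pairs $(y,\xi)$ with $\dot x=Ax+a\xi$, $y=Cx+c\xi$
and $\xi$ constant. They form a behavior of dimension at most $N+1$, whose slice
$\xi=1$ is the output set. Conversely, given $V$, take as state space $V$ itself
if $\epsilon=0$, and its slice $\xi=1$ if $\epsilon=1$. Use $D$ as the vector
field and evaluation of $y$ at $0$ as the readout.
\end{proof}

We will use the behaviors $W_m=\ker m(D)$ and the eigenspaces
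$Z_\lambda=\ker(D-\lambda)$, $\lambda\in\RR$. Since $m(D)$ multiplies $\xi$ by
$m(0)$, we have
\begin{equation}\label{dimW}
 \dim W_m\le p\deg m+\epsilon,
\end{equation}
with equality if $m$ is the minimal polynomial of a segment. Likewise
$\dim Z_0=p+\epsilon$, and $\dim Z_\lambda=p$ for $\lambda\ne0$. A behavior
that contains a sum of eigenvectors with distinct eigenvalues contains each
summand.

\begin{Definition}[Models and sufficient sets]
A \emph{$K$-model} is a list of $K$ behaviors of dimension at most $n$, with
repetitions allowed. It \emph{explains} a set of segments if the set is
contained in their union. For a set $F$ of segments, $\kappa(F)\le\infty$ is the
least $K$ such that some $K$-model explains $F$. A subset $F_0\subseteq F$ is
\emph{sufficient} if every $K$-model that explains $F_0$ explains $F$. The
least size of a sufficient subset is denoted by $\sigma_K(F)$.
\end{Definition}

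If $\kappa(F)>K$, then $F_0$ is sufficient exactly when no $K$-model explains
it. In that case $F_0$ refutes the existence of a realization.

\begin{Remark}[Relation with the realization algorithm]
Algorithm~2 of \cite{WPP} partitions the available segments into at most $K$
clusters $S$ with $\dim\langle S\rangle\le N$, and uses the spaces
$\langle S\rangle$ as modes. Every model explaining $F_0$ induces such a
partition, and the resulting spaces lie inside its members. Hence $F_0$ is
sufficient if and only if every admissible partition of $F_0$ leads to a model
of $F$.
\end{Remark}

\begin{Problem}
Determine the growth in $K$ of
\[
 \Rref(K)=\sup_{\kappa(F)>K}\sigma_K(F),\qquad
 \Rmin(K)=\sup_{\kappa(F)=K}\sigma_K(F),\qquad
 \Rall(K)=\sup_{\kappa(F)\le K}\sigma_K(F),
\]
where $F$ ranges over finite and infinite sets of segments.
\end{Problem}

\section{The number of segments needed for realization}
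\label{sect:main}

Throughout the rest of the paper,
\[
 d=N-\lfloor N/p\rfloor+\epsilon .
\]

\begin{Theorem}[Main result]\label{main}
Fix $p\ge2$, $N\ge1$ and $\epsilon\in\{0,1\}$, and let $K\to\infty$.
\begin{enumerate}
\item $\Rref(K)=\Theta(K^d)$ and $\Rmin(K)=\Theta(K^d)$.
\item If $p\mid N$ and $(\epsilon,N)\ne(1,p)$, then
$\Rall(K)=\Theta(K^{d+1})$. Otherwise $\Rall(K)=\Theta(K^d)$.
\end{enumerate}
For $p=1$, $\epsilon=0$ and fixed $N$, all three quantities are $\Theta(K)$.
\end{Theorem}

\begin{Example}
Consider linear modes of order at most $N=10$. With one output, $O(K)$ segments
are always sufficient. With two outputs, there are signals that need exactly
$K$ modes, although any $cK^5$ of their segments can be generated by $K-1$
modes; here $c>0$ is a constant. The exponent $5$ is the largest possible. If
$K$ is only an upper bound on the number of modes, the worst-case size of a
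smallest sufficient set is of order $K^6$.
\end{Example}

The proof of Theorem~\ref{main} is completed at the end of \S\ref{sect:lower}.

\section{Upper bounds}
\label{sect:upper}

\subsection{Arbitrary sets of segments}

\begin{Definition}[Chain]
A \emph{chain} is a finite sequence of segments $g_1,\ldots,g_L$ such that for
each $i$ some $K$-model $\CC_i$ explains $g_1,\ldots,g_{i-1}$ but not $g_i$.
\end{Definition}

Subsequences of chains are chains. A chain in $F$ which cannot be extended in
$F$ is a sufficient subset of $F$.

\begin{Theorem}[Length of chains]\label{chain}
For $p\ge2$, every chain has length $O(K^{d+1})$. The bound improves to
$O(K^d)$ if $p\nmid N$ or $(\epsilon,N)=(1,p)$. For $p=1$ and $\epsilon=0$ the
length is $O(K)$. The same bounds hold for $\sigma_K(F)$, for every $F$.
\end{Theorem}

A sufficient set of this size can be collected in the order of time. One keeps
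a new segment whenever some model of the segments kept so far fails to explain
it. The proof of Theorem~\ref{chain} rests on two counting statements.

\begin{Proposition}\label{poly}
Suppose that all members of a chain have order $\rho$ and lie in a behavior $X$
of dimension $\nu$. Then the chain has at most $\binom{K+\nu-\rho}{K}$ members.
\end{Proposition}

\begin{proof}
For $V\in\CC_i$ we have $g_i\notin V$, so
$\dim(V\cap\langle g_i\rangle)\le\rho-1$. Choose a subspace $Y\subseteq X$ of
dimension $\nu-\rho+1$ which meets each of these finitely many intersections
only in $0$. By counting dimensions, there is a non-zero
$v_i\in Y\cap\langle g_i\rangle$. It lies in no member of $\CC_i$. For $j<i$,
some member of $\CC_i$ contains $g_j$, hence $\langle g_j\rangle$, and hence
$v_j$.

For each $V\in\CC_i$, take a linear form on $Y$ which vanishes on $V\cap Y$ but
not at $v_i$. Let $P_i$ be the product of these $K$ forms. Then
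$P_i(v_i)\ne0$, and $P_i(v_j)=0$ for $j<i$. So the $P_i$ are linearly
independent homogeneous polynomials of degree $K$ in $\nu-\rho+1$ variables.
\end{proof}

Define $\delta(\rho)=\min\{N,p\rho\}+\epsilon-\rho$. For $p\ge2$,
\begin{equation}\label{delta}
 \delta(\rho)=d\ \text{ if }p\rho=N,\qquad
 \delta(\rho)\le d-1\ \text{ otherwise.}
\end{equation}
To check the inequality, put $q=\lfloor N/p\rfloor$. If $p\rho>N$, then
$d-\delta(\rho)=\rho-q\ge1$. If $p\rho<N$, then
$d-\delta(\rho)=(N-pq)+(p-1)(q-\rho)$, a sum of two non-negative integers which
are not both zero.

\begin{Proposition}\label{count}
Let $\gamma\ge0$ be an integer. Suppose that a chain is explained by an
$L$-model and that the order $\rho$ of each member satisfies
$\delta(\rho)\le\gamma$. Then the chain has at most
$2^nL\binom{K+\gamma}{K}$ members.
\end{Proposition}

\begin{proof}
Let $V$ be one of the $L$ behaviors. The minimal polynomial $m$ of an element
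of $V$ divides the characteristic polynomial of $D|_V$, which has at most $2^n$
monic divisors. Fix $m$ and put $\rho=\deg m$. The members in $V$ with minimal
polynomial $m$ lie in $X=V\cap W_m$. By \eqref{dimW},
$\dim X-\rho\le\delta(\rho)$. Now apply Proposition~\ref{poly} to each pair
$(V,m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{chain}]
Delete the last member of the chain. The rest is explained by a $K$-model, so
Proposition~\ref{count} applies with $L=K$. For $p\ge2$, \eqref{delta} allows
$\gamma=d$, and it allows $\gamma=d-1$ if $p\nmid N$. For $p=1$ and
$\epsilon=0$ we can take $\gamma=0$.

If $(\epsilon,N)=(1,p)$, we use $\gamma=d-1$ for the members of order at least
$2$. The members of order $1$ lie in $Z_0$, which has dimension $d+1$. By
Proposition~\ref{poly} there are $O(K^d)$ of them.
\end{proof}

\subsection{Sets that need at least $K$ modes}
\label{sect:exchange}

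For $p\mid N$, a factor $K$ can be saved when there are no spare modes.

\begin{Theorem}\label{tight}
Let $p\ge2$, $N=pr$ with $r$ an integer, and $K\ge2$. If $\kappa(F)\ge K$, then
\[
 \sigma_K(F)\le 2^n(K+1)\binom{K+d-1}{K}+2(6n)^r(K+1)^d .
\]
\end{Theorem}

We begin with some reductions. By Theorem~\ref{chain}, $F$ has a finite
sufficient subset; let $G$ be a smallest one. Any $(K-1)$-model of $G$ would
explain $F$, so $\kappa(G)\ge K$. By minimality, for each $g\in G$ there is a
$K$-model $\CC_g$ which explains $G\setminus\{g\}$ but not $g$. In particular,
$G$ is a chain in any order.

We may assume $|G|\ge2$. Then every member of $G$ has order at most $n$. Adding
$\langle g\rangle$ to one of the models $\CC_g$ gives a $(K+1)$-model $\CC_0$
of $G$, which we fix. For a prime power $u$, let $w(u)$ be the number of
$V\in\CC_0$ such that $u$ divides the minimal polynomial of $D|_V$. A
polynomial of degree at most $n$ is divisible by at most $n$ prime powers, so
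\begin{equation}\label{weights}
 \sum_u w(u)\le n(K+1).
\end{equation}

Let $m$ be monic of degree $r$, and suppose that the set $G_m$ of members of
$G$ with minimal polynomial $m$ is non-empty. Then $\dim W_m=n$. List
\emph{all} prime powers dividing $m$ as $u_1,\ldots,u_\ell$, so that
\[
 1\le w(u_1)\le\cdots\le w(u_\ell).
\]
Here $\ell\le r\le n-r=d$. The \emph{defect} of a behavior $V$ is
$n-\dim(V\cap W_m)$. The next statement says that a model cannot contain many
behaviors close to $W_m$, unless the factors of $m$ occur often in $\CC_0$.

\begin{Proposition}[Exchange]\label{exchange}
For $g\in G$ and $j\in[\ell]$, at most $2jw(u_j)+3$ members of $\CC_g$ have
defect at most $j$.
\end{Proposition}

\begin{proof}
Let $\EE_j$ consist of the elements of $\EE$ whose minimal polynomial is
divisible by none of $u_1,\ldots,u_j$. A prime power divides a least common
multiple only if it divides one of the terms. Hence $\EE_j$ is a $D$-invariant
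subspace.

We have $W_m\cap\EE_j=W_{m'}$, where $m'$ is the largest divisor of $m$ that is
divisible by none of $u_1,\ldots,u_j$. If $a$ of these are powers of the same
irreducible polynomial, then its exponent in $m'$ is smaller by at least $a$
than in $m$. Thus $\deg m'\le r-j$, and \eqref{dimW} gives
$\dim W_{m'}\le n-pj$.

Let $V_1,\ldots,V_\mu$ be the members of $\CC_g$ of defect at most $j$, and put
$V_a'=V_a\cap\EE_j$. The image of $V_a'$ in $\EE/W_m$ has dimension at most
$j$, and $V_a'\cap W_m\subseteq W_{m'}$. Therefore, for all $a$ and $b$,
\[
 \dim(W_{m'}+V_a'+V_b')\le n-pj+2j\le n .
\]
So $V_1',\ldots,V_\mu'$ fit into $\lceil\mu/2\rceil$ behaviors of dimension at
most $n$.

In $\CC_g$, replace $V_1,\ldots,V_\mu$ by these behaviors. Then add
$\langle g\rangle$, and add the at most $jw(u_j)$ members of $\CC_0$ counted by
$w(u_1),\ldots,w(u_j)$. The members taken from $\CC_0$ explain
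$G\setminus\EE_j$, and the other behaviors explain $G\cap\EE_j$. Hence
\[
 K\le\kappa(G)\le K-\lfloor\mu/2\rfloor+1+jw(u_j),
\]
which gives $\mu\le2jw(u_j)+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}]
By \eqref{delta} and Proposition~\ref{count}, the first term of the bound
accounts for the members of $G$ whose order differs from $r$. It remains to
bound $\sum_m|G_m|$.

Fix $m$ as above. Put $T_j=2jw(u_j)+3$ for $j\le\ell$, and $T_j=K$ for
$\ell<j\le d$. For $0\le i\le d$, let $\beta_i$ be the maximum of
$|G_m\cap X|$ over behaviors $X\subseteq W_m$ of dimension $n-i$, and let
$\beta_i=0$ if there is no such behavior.

Suppose such an $X$ contains $g\in G_m$. The other members of $G_m\cap X$ lie
in the proper sub-behaviors $X\cap V$, $V\in\CC_g$. If $X\cap V$ meets $G_m$,
its dimension is at least $r=n-d$. So it equals $n-j$ for some $i<j\le d$, and
then $V$ has defect at most $j$. By Proposition~\ref{exchange},
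\[
 \beta_i\le1+\sum_{j=i+1}^dT_j\beta_j .
\]
Downward induction gives $\beta_i\le\prod_{j=i+1}^d(1+T_j)$, because the sum
telescopes. Since $1+T_j\le6jw(u_j)$ for $j\le\ell$, we obtain
\[
 |G_m|=\beta_0\le(K+1)^{d-\ell}\,6^\ell\,\ell!\,\prod_{j=1}^{\ell}w(u_j).
\]

The set $\{u_1,\ldots,u_\ell\}$ determines $m$. By \eqref{weights}, the sum of
$\ell!\prod_jw(u_j)$ over all $m$ with a given $\ell$ is therefore at most
$(n(K+1))^\ell$. Consequently
\[
 \sum_m|G_m|\le(K+1)^d\sum_{\ell=1}^r(6n)^\ell\le2(6n)^r(K+1)^d .\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sect:lower}

Two of our three constructions use the following sets of segments.

\begin{Definition}[Grid]\label{grid}
Let $M=M_1\oplus\cdots\oplus M_r$, where the $M_j$ are non-zero subspaces of
distinct eigenspaces and $\dim M=d+r$. Partition $[d]$ into possibly empty sets
$J_j$ with $|J_j|=\dim M_j-1$. Choose a basis of $M_j$ consisting of a vector
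$a_j$ and vectors $b_c$, $c\in J_j$. Let $z_j$ and $y_c$ be the dual
coordinates on $M$. If $\epsilon=1$, we require that $M_1=Z_0$ and that
$\xi=1$ on every basis vector of $M_1$. The \emph{grid of side $k$} in $M$
consists of the $k^d$ segments
\[
 g_x=\sum_{j=1}^ra_j+\sum_{c=1}^dx_cb_c,\qquad x\in[k]^d .
\]
For $c\in J_j$ and $i\in[k]$, let $H_{c,i}\subseteq M$ be the kernel of
$y_c-iz_j$.
\end{Definition}

For $\epsilon=1$ we have $\xi(g_x)>0$, so the $g_x$ are indeed segments. A
non-zero linear form on $M$ is said to have \emph{type $j$} if it vanishes on
all summands other than $M_j$. The kernel of such a form is a behavior. In
particular $H_{c,i}$ is a behavior, and
\begin{equation}\label{incidence}
 g_x\in H_{c,i}\iff x_c=i .
\end{equation}

\subsection{The effect of spare modes}

\begin{Theorem}\label{spare}
If $p\ge2$, $p\mid N$ and $(\epsilon,N)\ne(1,p)$, then
$\Rall(K)\ge\lceil K/(d+1)\rceil^{d+1}$.
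\end{Theorem}

\begin{proof}
Put $r=N/p$ and $k=\lceil K/(d+1)\rceil$. For $q\in[k]$, let
\[
 M^q=Z_0\oplus\cdots\oplus Z_{r-2}\oplus Z_{r+q}.
\]
For $r=1$ only the last summand is present, and then $\epsilon=0$. Thus
$\dim M^q=n=d+r$. Let $F$ be the union of the grids $\{g^q_x\}$ of side $k$ in
these spaces. Then $\kappa(F)\le k\le K$.

Fix $q$ and $x$. Take the behaviors $M^{q'}$ with $q'\ne q$, together with the
hyperplanes $H_{c,i}$ of $M^q$ with $i\ne x_c$. These are $(d+1)(k-1)<K$
behaviors, and we complete them to a $K$-model with copies of $\{0\}$. By
\eqref{incidence}, this model explains every member of $F$ other than $g^q_x$.
It misses $g^q_x$, which lies in none of the chosen hyperplanes and has a
non-zero component in $Z_{r+q}$. So a sufficient subset contains all $k^{d+1}$
members of $F$.
\end{proof}

\subsection{Large minimal refutations}
\label{sect:hex}

\begin{Theorem}\label{lower}
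Let $p\ge2$ and $K\ge6d$. Then both $\Rref(K)$ and $\Rmin(K+1)$ are at least
\[
 \lfloor K/(3d)\rfloor^d\quad\text{if }N>p,\qquad\qquad
 \binom{K+d}{d}\quad\text{if }N\le p .
\]
\end{Theorem}

The main case is $N>p$, which we assume until further notice. Put
$r=\lfloor N/p\rfloor+1$ and $k=\lfloor K/(3d)\rfloor$. Let $M_j=Z_{j-1}$ for
$j<r$, and let $M_r\subseteq Z_{r-1}$ have dimension $N+1-p(r-1)$, a number
between $1$ and $p$. Then $\dim M=n+1=d+r$. Since $N>p\ge2$, we have $n\ge3$,
and both $M_1$ and $M_2$ have dimension at least $2$.

The grid of side $k$ in $M$ is explained by $H_{c,1},\ldots,H_{c,k}$, for any
single $c$. We will add segments which force a model to omit one of these
hyperplanes for every $c$, while leaving the choice of the omitted one free.

\begin{Definition}[Hexagons and anchors]
For each $c\in[d]$, let $j$ be such that $c\in J_j$, and fix
$j'\in\{1,2\}\setminus\{j\}$ and $c'\in J_{j'}$. Let $B_c$ be spanned by the
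basis vectors of $M$ other than $a_j,b_c,a_{j'},b_{c'}$. Thus $\dim B_c=n-3$.

To each pair $(c,i)\in[d]\times[k]$, assign negative integers $\theta,\theta'$
and an integer $\lambda\ge r$, in such a way that all $3dk$ assigned numbers
are distinct. The \emph{hexagon} $(c,i)$ has the vertices
\begin{align*}
 h_1&=a_{j'}+\theta b_{c'}, & h_2&=a_j+ib_c, & h_3&=a_{j'}+\theta'b_{c'},\\
 h_4&=e^{-ct}(\mathbf e_1+\theta\mathbf e_2), &
 h_5&=e^{\lambda t}\mathbf e_1, &
 h_6&=e^{-ct}(\mathbf e_1+\theta'\mathbf e_2).
\end{align*}
With indices taken modulo $6$, define
\[
 A_l=B_c+\SPAN\{h_l,h_{l+1}\},\qquad V_l=A_{l-1}+A_l .
\]
The spaces $A_l$ are the \emph{anchors} of the hexagon.
\end{Definition}

The six vertices are eigenvectors of $D$ and are linearly independent modulo
$B_c$. So $A_l$ and $V_l$ are behaviors of dimensions $n-1$ and $n$. Introduce
the forms
\[
 \eta=y_c-iz_j,\qquad \alpha=y_{c'}-\theta z_{j'},\qquad
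 \alpha'=y_{c'}-\theta'z_{j'} .
\]
The first has type $j$ and the other two have type $j'$. Taken over all
hexagons, these $3dk$ forms are pairwise non-proportional. The intersections of
the anchors with $M$ are
\begin{equation}\label{anchors}
\begin{gathered}
 A_1=\ker(\eta,\alpha),\qquad A_2=\ker(\eta,\alpha'),\qquad
 A_4\cap M=A_5\cap M=B_c,\\
 A_6\cap M=\ker(\eta,z_j,\alpha),\qquad A_3\cap M=\ker(\eta,z_j,\alpha'),
\end{gathered}
\end{equation}
where $\ker$ denotes the common kernel in $M$.

\begin{Proposition}\label{compatible}
A behavior of dimension at most $n$ contains at most two of the $6dk$ anchors.
If it contains two, then they are $A_{l-1}$ and $A_l$ of one hexagon, and the
behavior equals $V_l$.
\end{Proposition}

\begin{proof}
Two non-consecutive anchors of one hexagon span a space of dimension $n+1$, and
no three anchors of a hexagon are pairwise consecutive. It remains to exclude
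anchors $A$ and $\tilde A$ of different hexagons with
$\dim(A+\tilde A)\le n$. Such anchors satisfy $\dim(A\cap\tilde A)\ge n-2$.

Each anchor is the direct sum of its intersections with the eigenspaces. For an
eigenvalue that does not occur in $M$, this intersection is zero or the line
through one of $h_4,h_5,h_6$. Different hexagons use different lines, so
$A\cap\tilde A\subseteq M$. Since $\dim B_c=n-3$, neither anchor has index $4$
or $5$. Let $P$ and $\tilde P$ be the spaces of linear forms on $M$ that vanish
on $A\cap M$ and on $\tilde A\cap M$. Each has dimension $2$ or $3$, and
\[
 \dim(P+\tilde P)=n+1-\dim(A\cap\tilde A)\le3 .
\]

Suppose both have dimension $2$. By \eqref{anchors}, $P+\tilde P$ is spanned by
four pairwise non-proportional forms, at most two of each type. Such forms are
linearly independent, a contradiction.

So we may assume $\dim P=3$, and then $\tilde P\subseteq P$. Let $j,j'$ and
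$\alpha,\alpha'$ refer to the hexagon of $A$. The only types that occur in $P$
are $j$ and $j'$, and each form of type $j'$ in $P$ is a multiple of $\alpha$
or of $\alpha'$. On the other hand, $\tilde P$ contains $\tilde\eta$ and one of
$\tilde\alpha,\tilde\alpha'$. These two forms have different types, so one of
them has type $j'$. This contradicts non-proportionality.
\end{proof}

If $\epsilon=0$, put $o_c=0$. If $\epsilon=1$, then $B_c$ omits at most two of
the $p+1\ge3$ basis vectors of $M_1$, and we let $o_c\in B_c$ be one of the
others. Thus $\xi(o_c)=1$.

\begin{Definition}[The set $F^*$]
The set $F^*$ consists of the following segments.
\begin{itemize}
\item The grid $\{g_x\mid x\in[k]^d\}$.
\item The \emph{test segments} $\varphi_c=o_c+e^{-ct}\mathbf e_1$, $c\in[d]$.
\item For each anchor, $K(n-2)+1$ segments in that anchor, any $n-1$ of which
are linearly independent. Generic elements will do; for $\epsilon=1$ they have
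$\xi\ne0$ because $o_c\in B_c$.
\item $K-3dk$ \emph{padding segments}
$\sum_{l=1}^Ne^{\mu_lt}\mathbf e_1$. Their exponents $\mu_l$ are non-zero
integers, each of which is used only once in the whole construction.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{critical}
No $K$-model explains $F^*$. For every $x\in[k]^d$, some $K$-model explains
$F^*\setminus\{g_x\}$.
\end{Proposition}

\begin{proof}
We first describe the $K$-models that explain the anchor segments and the
padding segments. A padding segment generates a behavior of dimension $n$,
which must be a member of the model. These behaviors are distinct. Each meets
the span of the anchors, test segments and grid in at most a line of $Z_0$, so
it contains no anchor, test segment or grid segment.

By the pigeonhole principle, some member of the model contains $n-1$ of the
segments of a given anchor, and hence the whole anchor. The remaining $3dk$
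members must therefore contain all $6dk$ anchors. By
Proposition~\ref{compatible}, each contains exactly two, and no anchor is in two
of them. So for each hexagon the model contains either $V_2,V_4,V_6$ or
$V_1,V_3,V_5$. We call the hexagon \emph{even} or \emph{odd} accordingly.
Conversely, every choice of parities gives a $K$-model which explains the
anchor and padding segments.

Next we find the other segments which such a model explains. In the hexagon
$(c,i)$ we have $V_2=H_{c,i}$. For $l\ne2$, the space $V_l\cap M$ is contained
in $\ker\alpha$ or in $\ker\alpha'$. Both $\alpha$ and $\alpha'$ are positive on
the grid, because $\theta,\theta'<0$. By \eqref{incidence},
\begin{equation}\label{even}
 g_x\text{ is explained}\iff(c,x_c)\text{ is even for some }c .
\end{equation}
A behavior containing $\varphi_c$ contains $e^{-ct}\mathbf e_1$. In a hexagon
$(c,i)$, this vector lies in the plane of $h_4$ and $h_6$ but on neither of
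their lines. So among the spaces $V_l$, only the spaces $V_5$ of the hexagons
$(c,i)$ contain it, and these do contain $\varphi_c$. Hence
\begin{equation}\label{odd}
 \varphi_c\text{ is explained}\iff(c,i)\text{ is odd for some }i .
\end{equation}

Suppose all test segments are explained. By \eqref{odd}, we can choose $x$ so
that $(c,x_c)$ is odd for all $c$. By \eqref{even}, $g_x$ is not explained. This
proves the first assertion. For the second, make exactly the hexagons
$(c,x_c)$, $c\in[d]$, odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Call a finite set $G$ with $|G|\ge2$ \emph{critical} if it has no $K$-model
while each proper subset has one. Then $\sigma_K(G)=|G|$. Every $g\in G$ has
order at most $n$, so adding $\langle g\rangle$ to a model of $G\setminus\{g\}$
shows that $\kappa(G)=K+1$. A $K$-model of a proper subset does not explain
$G$, so also $\sigma_{K+1}(G)=|G|$. It is therefore enough to find critical sets
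of the stated sizes.

For $N>p$, take an inclusion-minimal subset of $F^*$ with no $K$-model. By
Proposition~\ref{critical}, it exists and contains all $k^d\ge2$ grid segments.

For $N\le p$ we use the point set of \cite[Example~4]{DDLL}. Here $d=n$ if
$N<p$, and $d=n-1$ if $N=p$. Choose a subspace $Z\subseteq Z_0$ of dimension
$d+1$ with coordinates $y_0,\ldots,y_d$, such that $\xi=\sum_cy_c$ on $Z$ if
$\epsilon=1$. Let $S\subseteq Z$ consist of the $\binom{K+d}{d}$ points whose
coordinates are non-negative integers with sum $K$. Put $v=0$ if $N<p$ and
$v=e^t\mathbf e_1$ if $N=p$. We claim that $G=\{x+v\mid x\in S\}$ is critical.

For $x\in S$, consider the $K$ hyperplanes of $Z$ given by
\[
 Ky_c=i\,(y_0+\cdots+y_d),\qquad 0\le c\le d,\quad 0\le i<x_c .
\]
They miss $x$. They cover every other point of $S$, since such a point has a
smaller coordinate than $x$ in some position. Adding $\SPAN\{v\}$ to each
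hyperplane gives a $K$-model of $G\setminus\{x+v\}$.

The products of these linear equations show that evaluation on $S$ maps the
homogeneous polynomials of degree $K$ on $Z$ onto $\RR^S$. The two spaces have
equal dimension, so evaluation is injective. Hence $K$ hyperplanes of $Z$ cannot
cover $S$. Finally, a behavior of dimension at most $n$ which contains $x+v$
contains both $x$ and $v$, so it meets $Z$ in dimension at most $d$. Thus $G$
has no $K$-model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $p\ge2$. The upper bounds in part~1 follow from Theorem~\ref{chain} if
$p\nmid N$, and from Theorem~\ref{tight} if $p\mid N$. The lower bounds are
given by Theorem~\ref{lower}. In part~2, the upper bounds follow from
Theorem~\ref{chain}. The lower bounds follow from Theorem~\ref{spare} and from
$\Rall\ge\Rmin$.

For $p=1$ and $\epsilon=0$, the upper bound is again Theorem~\ref{chain}. For
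the lower bound, take $K+1$ sums of $N$ exponentials each, with all exponents
distinct. No behavior of dimension at most $N$ contains two of them, so they
form a critical set.
\end{proof}

\section{Conclusions}

For fixed $p$ and $N$, we found the worst-case order in $K$ of the number of
segments needed for $K$--$N$ realization from exact data. The result covers
linear modes with any number of outputs, and affine modes with at least two
outputs. We did not treat affine modes with one output or noisy data, and the
constants in our upper and lower bounds do not match in general.

\end{document}
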